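\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf How Far the Efficiency of the Minimum $S$-Divergence Estimator Can Depart from Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a discrete model, the asymptotic efficiency of the minimum $S$-divergence estimator depends on a single tuning parameter $\alpha\in[0,1]$, and it is commonly said to decrease with $\alpha$. We study how badly this can fail. For one-parameter models with finite Fisher information, we prove an inequality between the efficiencies at any four values of $\alpha$. It is the only restriction on four ordered efficiencies, if the values of $\alpha$ may be chosen with the model and limits are allowed. The efficiency can fall almost to zero and return almost to $100\%$, but two recoveries together never exceed $100$ percentage points, and the total variation of the curve is bounded by an absolute constant. With one orthogonal nuisance parameter all restrictions disappear: every continuous curve from $[0,1]$ to $[0,1]$ starting at $1$ is a uniform limit of efficiency curves. The extremal examples are exponential families on finite sets, considered at one parameter value.
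\end{abstract}

\section{Introduction}

Minimum divergence estimators are usually equipped with a tuning parameter that exchanges efficiency for robustness. The best known case is the density power divergence of Basu et al.~(1998), whose parameter $\alpha$ leads from maximum likelihood at $\alpha=0$ to minimum $L_2$ distance at $\alpha=1$. The $S$-divergences of Ghosh et al.~(2017) add a second parameter $\lambda$. For discrete models, Ghosh (2015) derived the limiting distribution of the minimum $S$-divergence estimator (MSDE) and found that at the model it does not involve $\lambda$. The asymptotic relative efficiency of the whole family is thus described by one curve, $\alpha\mapsto\ARE(\alpha)$. The same curve governs the larger family of Ghosh and Basu (2016).

This curve is commonly described as decreasing; see, for example, Ju\'arez and Schucany (2006). Ghosh (2015) draws the same conclusion from his computations for the Poisson and geometric models, and the computations support his recommendation of a small $\alpha$. The last row of his Table~1, however, contains an exception. For the geometric model with success probability $0.9$, it gives $81.56\%$ at $\alpha=0.7$ and $82.15\%$ at $\alpha=1$. One may therefore ask how much of the monotonicity survives as a general theorem.

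The earlier work known to us does not answer this. The papers cited above evaluate the efficiency in particular models. The closest general result is that of Roy et al.~(2026), who minimize a worst-case asymptotic variance under a breakdown constraint. They optimize over the generating function of the divergence, with its exponents held fixed.

In this paper we work with the excess variance $L(\alpha)=1/\ARE(\alpha)-1$. For every one-parameter discrete model with a centered score and finite, positive Fisher information, and for all $\alpha_1<\alpha_2<\alpha_3<\alpha_4$, we prove that the values $L_j=L(\alpha_j)$ satisfy
\begin{equation}\label{eq:main}
L_1\,(L_3-L_4)\ \le\ L_2\,\bigl(L_1+L_3+2\sqrt{L_1L_4}\,\bigr).
\end{equation}
Thus a later recovery of efficiency gives a lower bound on the variance at an earlier one. Conversely, every nonnegative solution of \eqref{eq:main} is approached by suitable models and values of $\alpha$. We also bound the total variation of the efficiency by an absolute constant. Both restrictions are peculiar to one-parameter models: one nuisance parameter, orthogonal to the parameter of interest, is enough to approximate any continuous efficiency curve.

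Section~\ref{sec:msde} recalls the estimators. Section~\ref{sec:bounds} proves the bounds, and Section~\ref{sec:sharp} constructs the extremal models. The Poisson and geometric models are treated in Section~\ref{sec:examples}. Section~\ref{sec:tuning} discusses the choice of $\alpha$, and Section~\ref{sec:conclusion} concludes.

\section{The Minimum $S$-Divergence Estimators and Their Efficiency}\label{sec:msde}

Let $\{f_\theta:\theta\in\Theta\subseteq\R^p\}$ be probability mass functions with a common countable support. For $\alpha\in[0,1]$ and $\lambda\in\R$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The $S$-divergence is
\[
S_{(\alpha,\lambda)}(g,f)=\frac1A\sum_x f^{1+\alpha}-\frac{1+\alpha}{AB}\sum_x f^Bg^A+\frac1B\sum_x g^{1+\alpha},
\]
with limits taken when $AB=0$. The MSDE minimizes $S_{(\alpha,\lambda)}(r_n,f_\theta)$, where $r_n$ is the vector of relative frequencies.

Fix the true parameter, and write $f$ for the true density and $u$ for the score there. Corollary~1 of Ghosh (2015) states that, under his regularity conditions (SA1)--(SA7), the MSDE is asymptotically normal with covariance matrix
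\begin{equation}\label{eq:sigma}
\Sigma_\alpha=J_\alpha^{-1}V_\alpha J_\alpha^{-1},\qquad
J_\alpha=E_f[f^\alpha uu^T],\qquad V_\alpha=\Var_f(f^\alpha u).
\end{equation}
For $\lambda=0$ this is the formula of Basu et al.~(1998). All our results are statements about \eqref{eq:sigma}. The efficiency for the first coordinate of $\theta$, and the corresponding excess variance, are
\[
\ARE(\alpha)=\frac{(\Sigma_0)_{11}}{(\Sigma_\alpha)_{11}},\qquad L(\alpha)=\frac1{\ARE(\alpha)}-1 .
\]

\section{Bounds for One-Parameter Models}\label{sec:bounds}

In this section $p=1$, and we make only the following assumption.
\begin{enumerate}
\item[(E)] $E_f[u]=0$ and $0<E_f[u^2]<\infty$.
\end{enumerate}
We work in $L^2(f)$ and rescale so that $\|u\|=1$. Let $\Pi y=y-E_f[y]$ be the projection orthogonal to the constant $1$. Define
\[
\psi_\alpha=\frac{f^\alpha u}{J_\alpha},\qquad G_\alpha=\psi_\alpha-u,\qquad Q_\alpha=\Pi G_\alpha .
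\]
Since $\Cov(\psi_\alpha,u)=1$, we have
\begin{equation}\label{eq:L}
L(\alpha)=\Var(\psi_\alpha)-1=\|Q_\alpha\|^2=\|G_\alpha\|^2-\ip{G_\alpha}{1}^2 .
\end{equation}
The function $L$ is continuous and $L(0)=0$.

The values of $Z=\log f$ on $\{u\neq0\}$ form a sequence $t_0>t_1>\cdots$ which is finite or tends to $-\infty$. Put $\mathcal T=\{t_1,t_2,\dots\}$. If $\mathcal T$ is empty then $L\equiv0$, so we assume that it is not.

We begin with three lemmas. The first combines a Helmert-type orthogonal decomposition with the strict total positivity of the exponential kernel: $\det[\exp(\alpha_ls_k)]>0$ whenever $(\alpha_l)$ and $(s_k)$ are strictly increasing (Karlin, 1968).

\begin{lemma}\label{lem:coord}
There is an orthonormal system $(b_t)_{t\in\mathcal T}$ such that $G_\alpha=\sum_t\varphi_t(\alpha)b_t$, where
\begin{enumerate}
\item each $\varphi_t$ is continuous and strictly increasing, with $\varphi_t(0)=0$;
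\item for $t<t'$, $\varphi_{t'}$ is a convex function of $\varphi_t$, and hence $\varphi_t$ is a concave function of $\varphi_{t'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the probability measure with mass function $fu^2$. Put $N_i=\nu(Z\ge t_i)$ and $y_i=u\,I(Z\ge t_i)/N_i$. Then $\ip{y_i}{y_j}=1/N_{\max(i,j)}$. Consequently the vectors $d_j=y_{j-1}-y_j$ are nonzero and orthogonal, and $y_i-u=\sum_{j>i}d_j$. For $\alpha>0$,
\[
\psi_\alpha=\sum_i p_i(\alpha)y_i,\qquad p_i(\alpha)=N_i\,(e^{\alpha t_i}-e^{\alpha t_{i+1}})/J_\alpha ,
\]
where $t_{i+1}=-\infty$ if $i$ is the last index. Taking the inner product with $u$ shows that $\sum_ip_i(\alpha)=1$. Hence $G_\alpha=\sum_{j\ge1}W_{t_j}(\alpha)d_j$, where $W_{t_j}=\sum_{i<j}p_i$. Equivalently,
\[
W_t(\alpha)=\frac{\alpha}{J_\alpha}\int_t^{t_0}e^{\alpha s}\nu(Z>s)\,ds
=\frac{\int_t^{t_0}e^{\alpha s}\nu(Z>s)\,ds}{\int_{-\infty}^{t_0}e^{\alpha s}\nu(Z>s)\,ds}.
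\]
The first expression shows that $W_t$ extends continuously to $0$, with $W_t(0)=0$. We take $b_{t_j}=d_j/\|d_j\|$ and $\varphi_{t_j}=\|d_j\|W_{t_j}$.

For $t<t'$, let $A_1(\alpha),A_2(\alpha),A_3(\alpha)$ be the integrals of $e^{\alpha s}\nu(Z>s)$ over $(-\infty,t)$, $(t,t')$ and $(t',t_0)$. By multilinearity and total positivity, $\det[A_k(\alpha_l)]>0$ for $0<\alpha_1<\alpha_2<\alpha_3$. Adding columns and dividing each row by its total, we see that the matrix with rows $(1,W_t(\alpha_l),W_{t'}(\alpha_l))$ has positive determinant. The same argument with two intervals shows that $W_t$ is strictly increasing. The $3\times3$ determinant inequality is then the asserted convexity.
\end{proof}

In particular, any two forward increments of $G$ have a nonnegative inner product, and $\|G_\alpha\|$ is increasing. By \eqref{eq:L}, the efficiency therefore does decrease when $E_f[f^\alpha u]=0$ for all $\alpha$. Any recovery is caused by the centering term.

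Call a vector $n$ \emph{admissible} if $n=\sum_jc_j(G_{\beta_{j+1}}-G_{\beta_j})$ for a finite sequence $\beta_0<\beta_1<\cdots$, where the coefficients $c_j$ are nonnegative up to some index and nonpositive after it.

\begin{lemma}\label{lem:adm}
If $n$ is admissible and $\ip{n}{G_\alpha}<0$, then $\ip{n}{G_\beta}\le\ip{n}{G_\alpha}$ for all $\beta>\alpha$.
\end{lemma}

\begin{proof}
Let $n_t=\ip{n}{b_t}$ and take $t<t'$. By Lemma~\ref{lem:coord}, the ratios
\[
\kappa_j=\frac{\varphi_{t'}(\beta_{j+1})-\varphi_{t'}(\beta_j)}{\varphi_{t}(\beta_{j+1})-\varphi_{t}(\beta_j)}
\]
are positive and increase with $j$. If $\kappa$ is the ratio at the index where the coefficients change sign, then $c_j\kappa_j\le c_j\kappa$ for all $j$, and so $n_{t'}\le\kappa n_t$. Thus $n_t\le0$ implies $n_{t'}\le0$.

If no $n_t$ is positive, the claim follows from the monotonicity of the $\varphi_t$. Otherwise let $t^*$ be the largest $t$ with $n_t>0$. Then every term of $\ip{n}{G_\alpha}=\sum_tn_t\varphi_t(\alpha)$ is a concave function of $\varphi_{t^*}(\alpha)$. A concave function that vanishes at $0$ is decreasing from any positive point at which it is negative.
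\end{proof}

\begin{lemma}\label{lem:tv}
On every interval $[a,b]\subseteq[0,1]$, the total variation of $L$ is at most $C_0\max_{[a,b]}L$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $M^2=\max_{[a,b]}L$ and $D=G_b-G_a$, with coordinates $D_t>0$. Choose $t^*$ such that both $\sum_{t<t^*}D_t^2$ and $\sum_{t>t^*}D_t^2$ are at most $\|D\|^2/2$. Parametrize $[a,b]$ by
\[
x=\frac{\varphi_{t^*}(\alpha)-\varphi_{t^*}(a)}{D_{t^*}}\in[0,1],\qquad\text{and put}\qquad k(x)=G_\alpha-G_a-xD .
\]
The coordinate $k_t(x)$ vanishes at $x=0$ and $x=1$. It is concave for $t\le t^*$ and convex for $t\ge t^*$. Writing $\bar k=k(1/2)$, we conclude that $\sup_x|k_t(x)|\le2|\bar k_t|$ and that $k_t$ has total variation at most $4|\bar k_t|$.

We next bound $\|\bar k\|$, assuming $\bar k\ne0$. Monotonicity gives $|\bar k_t|\le D_t/2$, so $\|\bar k\|\le\|D\|/2$. The coordinates of $\bar k$ have opposite signs on the two sides of $t^*$ and vanish at $t^*$, so $|\ip{\bar k}{D}|\le\|\bar k\|\|D\|/\sqrt2$. The sine of the angle between two lines satisfies the triangle inequality. Comparing both lines with the line of constants gives
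\[
\frac1{\sqrt2}\le\frac{\|\Pi\bar k\|}{\|\bar k\|}+\frac{\|\Pi D\|}{\|D\|}.
\]
Now $\Pi k(x)=Q_\alpha-(1-x)Q_a-xQ_b$ and $\Pi D=Q_b-Q_a$ have norms at most $2M$. Hence $\|\bar k\|\le3\sqrt2\,M\le5M$.

Finally, put $y(x)=(1-x)Q_a+xQ_b+k(x)$. Then $\Pi y=Q_\alpha$, so $L=\|y\|^2-\ip{y}{1}^2$. Extend $(b_t)$ to an orthonormal basis. The suprema of the absolute values of the coordinates of $y$ form a vector of norm at most $12M$, and their total variations form a vector of norm at most $22M$. By the Cauchy--Schwarz inequality, each of $\|y\|^2$ and $\ip{y}{1}^2$ has total variation at most $2\cdot12\cdot22\,M^2$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{thm:four}
Under Assumption (E), inequality \eqref{eq:main} holds for all $0\le\alpha_1<\alpha_2<\alpha_3<\alpha_4\le1$.
\end{theorem}

\begin{proof}
We may assume $L_2<L_1$ and $L_4<L_3$, since otherwise \eqref{eq:main} is immediate. Write $G_j,Q_j$ for the vectors at $\alpha_j$, and $m_j=\ip{G_j}{1}$. As $\ip{G_j}{G_{j+1}-G_j}\ge0$, we have
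\[
L_{j+1}-L_j\ge2\Cov(G_j,G_{j+1}-G_j)\ge-2m_j(m_{j+1}-m_j).
\]
Thus $m_1(m_2-m_1)>0$ and $m_3(m_4-m_3)>0$. Replacing $u$ by $-u$ if necessary, we assume $0<m_1<m_2$. There are three cases.

\medskip\noindent\emph{Case 1: $m_3<0$.} Then $m_4<0$. The unit vectors $g=G_2/\|G_2\|$ and $g'=-G_4/\|G_4\|$ satisfy $\ip{g}{g'}\le0$, and their means $x,x'$ are positive. Therefore
\[
x^2+x'^2=\ip{xg+x'g'}{1}\le(x^2+x'^2)^{1/2},
\]
so $x^2+x'^2\le1$. By \eqref{eq:L}, this says that $L_2/\|G_2\|^2+L_4/\|G_4\|^2\ge1$. Since $\|G_2\|^2\ge L_1$ and $\|G_4\|^2\ge L_3$, we obtain $L_2L_3\ge L_1(L_3-L_4)$, which implies \eqref{eq:main}.

\medskip\noindent\emph{Case 2: $0\le m_3\le m_2$.} The vector $n=G_3-(m_3/m_2)G_2$ has mean zero and positive coordinates. Hence $0\le\ip{n}{Q_3}\le\ip{n}{Q_4}$, and the component of $Q_3$ along $n$ has norm at most $\sqrt{L_4}$. Since $Q_3=n+(m_3/m_2)Q_2$, its component orthogonal to $n$ has norm at most $\sqrt{L_2}$. Thus $L_3-L_4\le L_2$, which again implies \eqref{eq:main}.

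\medskip\noindent\emph{Case 3: $m_3>m_2$.} Put $a=\sqrt{L_1}$, $c=\sqrt{L_4}$ and $h=\sqrt{L_3-L_4}$. Define $\tau,\mu\in(0,1)$ by $m_2=(1-\tau)m_1+\tau m_3$ and $m_1=\mu m_3$. The vectors
\[
r=G_2-(1-\tau)G_1-\tau G_3,\qquad s=G_1-\mu G_3
\]
have mean zero, so these formulas remain true with $Q_j$ in place of $G_j$. With respect to the increments $G_1$, $G_2-G_1$, $G_3-G_2$, their coefficients are $(0,1-\tau,-\tau)$ and $(1-\mu,-\mu,-\mu)$. Every nonnegative combination $n$ of $r$ and $s$ is therefore admissible. If $\ip{n}{Q_3}<0$, Lemma~\ref{lem:adm} gives $\ip{n}{Q_4}\le\ip{n}{Q_3}$. So in all cases
\begin{equation}\label{eq:cone}
-\ip{n}{Q_3}\le c\,\|n\| .
\end{equation}

Let $\Gamma$ be the convex cone generated by $r$ and $Q_1=s+\mu Q_3$. Each $\gamma\in\Gamma$ has the form $n+\kappa Q_3$, with $n$ as above and $\kappa\ge0$. If $\ip{\gamma}{Q_3}<0$, the angle between $n=\gamma-\kappa Q_3$ and $-Q_3$ is no larger than the angle between $\gamma$ and $-Q_3$. Hence \eqref{eq:cone} holds throughout $\Gamma$.

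Let $\gamma$ now be the projection of $-Q_3$ on $\Gamma$, and put $q=Q_3+\gamma$. By the decomposition of Moreau (1962), $\ip{q}{\gamma}=0$ and $q$ has a nonnegative inner product with every element of $\Gamma$. Then $\|\gamma\|^2=-\ip{\gamma}{Q_3}\le c\|\gamma\|$, so that
\[
\|\gamma\|\le c,\qquad \|q\|^2=L_3-\|\gamma\|^2\ge h^2 .
\]
We have $Q_2=w+\tau q$, where $w=r+(1-\tau)Q_1-\tau\gamma$ satisfies $\ip{w}{q}\ge0$. Consequently
\begin{equation}\label{eq:L2}
L_2\ge\|w\|^2+\tau^2h^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:w}
\|w\|\ge(1-\tau)a-\tau c .
\end{equation}
If $\ip{r}{Q_1}\ge0$, then $\|r+(1-\tau)Q_1\|\ge(1-\tau)a$ and the claim follows. If $\ip{r}{Q_1}<0$, then $\ip{r}{q}\ge0$ and Lemma~\ref{lem:adm} give
\[
\ip{r}{w}\le\ip{r}{Q_2}\le\ip{r}{Q_1}<0 .
\]
The component of $w$ along $r$ is thus at least as long as that of $(1-\tau)Q_1$. Its component orthogonal to $r$ is $(1-\tau)Q_1^\perp-\tau\gamma^\perp$. Hence $\|w\|\ge\|(1-\tau)Q_1-\tau\gamma^\perp\|$, which proves \eqref{eq:w}.

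By \eqref{eq:w}, the Cauchy--Schwarz inequality and \eqref{eq:L2},
\[
ah\le h\|w\|+(a+c)\tau h\le\bigl\{h^2+(a+c)^2\bigr\}^{1/2}L_2^{1/2}.
\]
The square of this inequality is \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:four}, write $e_j=\ARE(\alpha_j)$. Then
\begin{enumerate}
\item $\min(L_1,L_3)\le4\max(L_2,L_4)$;
\item $(e_2-e_1)+(e_4-e_3)\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both statements are trivial unless $L_1>0$ and $L_3>L_4$. In that case, with $a,c,h$ as above, \eqref{eq:main} reads
\begin{equation}\label{eq:ach}
L_2\ge\frac{a^2h^2}{(a+c)^2+h^2},\qquad\text{or}\qquad \frac1{L_2}\le\frac1{a^2}+\frac{(1+c/a)^2}{h^2}.
\end{equation}
Let $Y=\max(L_2,L_4)$. If $L_1,L_3>4Y$, the last expression is less than $1/(4Y)+(9/4)/(3Y)=1/Y$, a contradiction. For the second part, \eqref{eq:ach} and the Cauchy--Schwarz inequality give
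\[
e_2-e_3\le\frac{\{c(a+c)+h^2\}^2}{(1+c^2+h^2)\{(a+c)^2+(1+a^2)h^2\}}
\le\frac{c^2+e_1h^2}{1+c^2+h^2}\le(1-e_4)+e_1 .\qedhere
\]
\end{proof}

The next theorem controls any number of recoveries.

\begin{theorem}\label{thm:bv}
There is an absolute constant $C$ such that, under Assumption (E), the total variation of $\ARE$ on $[0,1]$ is at most $C$. In particular, the efficiency cannot increase by more than $C/m$ over each of $m$ disjoint intervals.
\end{theorem}

\begin{proof}
Fix $Y>0$. By Corollary~\ref{cor}(1), at most two connected components of $\{L\le4Y\}$ meet $\{L\le Y\}$. Outside them, the continuous function $\min(L,Y)$ equals $Y$. By Lemma~\ref{lem:tv}, its total variation is at most $8C_0Y$. Now
\[
1-\ARE=\frac{L}{1+L}=\int_0^\infty\min(L,Y)\,\frac{2\,dY}{(1+Y)^3},\qquad\int_0^\infty\frac{2Y\,dY}{(1+Y)^3}=1,
\]
so we may take $C=8C_0$.
\end{proof}

\begin{remark}
The proofs use $f^\alpha$ only as a weight $e^{\alpha Z}$, and they apply equally to any finitely valued $Z$. Suppose that $f$ is a density with respect to a general measure, that (E) holds, and that $E_f[f^2u^2]<\infty$. Choose finitely valued $Z_k\to\log f$ with $Z_k\le\max(0,\log f)$. By dominated convergence, the corresponding curves converge pointwise to $L$. Theorems~\ref{thm:four} and~\ref{thm:bv} therefore also hold for the variance \eqref{eq:sigma} of the minimum density power divergence estimator in such continuous models.
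\end{remark}

\section{Extremal Models}\label{sec:sharp}

By a \emph{finite model} we mean a minimal exponential family $f_\theta(x)\propto f(x)\exp\{\theta^Tt(x)\}$ on a finite set, with true parameter $0$ and with Fisher information there equal to the identity. Conditions (SA1)--(SA7) hold for such a model on any bounded neighborhood of $0$, because the family is identifiable and smooth, $J_\alpha$ is positive definite, and all sums are finite. Two lemmas reduce our constructions to Euclidean geometry.

\begin{lemma}\label{lem:real}
Let $T=\operatorname{diag}(w_1,\dots,w_d)$ with all $w_i>0$, and let $u_1,\dots,u_p,v$ be orthonormal in $\R^d$. Put $U=(u_1,\dots,u_p)$. Then
\begin{equation}\label{eq:abstract}
(U^TT^\alpha U)^{-1}\,U^TT^\alpha(I-vv^T)T^\alpha U\,(U^TT^\alpha U)^{-1}
\end{equation}
is a limit, uniformly in $\alpha\in[0,1]$, of the matrices $\Sigma_\alpha$ of finite models. Along the same sequence, the variance in the submodel with only $\theta_1$ unknown converges uniformly to \eqref{eq:abstract} with $U=u_1$.
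\end{lemma}

\begin{proof}
After an arbitrarily small rotation of the orthonormal system, all coordinates of $v$ are nonzero. Changing the signs of coordinates does not alter \eqref{eq:abstract}, so we may take $v_i>0$.

Form $d$ blocks. The $i$th has $\lceil Nv_i^2/w_i\rceil$ points, each of probability $c_Nw_i$, where $c_N$ is the normalizing constant. As $N\to\infty$, the mass of this block tends to $v_i^2$. On this block, let $t(x)^T$ be the $i$th row of $U$ divided by $v_i$. The mean of $t$ tends to $U^Tv=0$, and its covariance tends to $U^TU=I$. We may therefore standardize $t$ without changing its limit, after which it is the score at $0$. Uniformly in $\alpha$,
\[
c_N^{-\alpha}J_\alpha\to U^TT^\alpha U,\qquad
c_N^{-\alpha}E_f[f^\alpha t]\to U^TT^\alpha v,\qquad
c_N^{-2\alpha}E_f[f^{2\alpha}tt^T]\to U^TT^{2\alpha}U .
\]
The powers of $c_N$ cancel in \eqref{eq:sigma}, and both assertions follow.
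\end{proof}

\begin{lemma}\label{lem:poly}
Consider a polygonal path in $\R^d$ that starts at $0$ and has $d$ nonzero, mutually orthogonal edges. Let $x_1,\dots,x_k$ be points met in this order along it, and let $v\in\R^d$ be a unit vector. For every $\epsilon>0$ there are a one-parameter finite model and $0<\alpha_1<\dots<\alpha_k\le1$ such that
\[
\bigl|L(\alpha_j)-\operatorname{dist}^2(x_j,\R v)\bigr|<\epsilon,\qquad j=1,\dots,k .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that the $x_j$ are distinct and are not vertices. Let $l_1,\dots,l_d$ be the edge lengths. Put $N_i=(1+l_1^2+\dots+l_i^2)^{-1}$ for $0\le i\le d$, and $N_{d+1}=0$. Let $u\in\R^{d+1}$ be the unit vector with coordinates $(N_i-N_{i+1})^{1/2}$, $0\le i\le d$. Obtain $y_i$ from $u/N_i$ by setting the coordinates before the $i$th to zero.

We have $y_0=u$ and $\ip{y_i}{y_j}=1/N_{\min(i,j)}$. The vectors $y_i-y_{i-1}$ thus have lengths $l_i$ and are orthogonal to each other and to $u$. We identify $\R^d$ isometrically with $u^\perp$ so that the vertices of the path are the $y_i-u$. With $\psi_\alpha=T^\alpha u/\ip{T^\alpha u}{u}$, expression \eqref{eq:abstract} equals $1+\operatorname{dist}^2(\psi_\alpha-u,\R v)$.

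Take $w_i=\exp(-K^{d-i})$ for $i<d$, and $w_d=1$. For $\alpha=\tau K^{i-d}$, with $i<d$ and $\tau>0$ fixed, we have
\[
T^\alpha u\to e^{-\tau}N_iy_i+(1-e^{-\tau})N_{i+1}y_{i+1}\qquad\text{as }K\to\infty .
\]
As $\tau$ increases from $0$ to $\infty$, the limit of $\psi_\alpha$ traverses the edge from $y_i$ to $y_{i+1}$. Choose $(i,\tau)$ accordingly for each $x_j$. For large $K$, the resulting values of $\alpha$ are increasing and lie in $(0,1]$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\epsilon>0$. Each of the following is realized by some one-parameter finite model.
\begin{enumerate}
\item Given nonnegative numbers $L_1,\dots,L_4$ satisfying \eqref{eq:main}, there are $0<\alpha_1<\dots<\alpha_4\le1$ with $|L(\alpha_j)-L_j|<\epsilon$ for all $j$.
\item Given $\beta\in(0,1]$, we have $\ARE(\beta)>1-\epsilon$, while $\ARE(\alpha)<\epsilon$ for all $\alpha\in[\epsilon,1]$ with $|\alpha-\beta|\ge\epsilon$.
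\item Given $m\ge1$, there are $0<\alpha_1<\beta_1<\dots<\alpha_m<\beta_m\le1$ such that each $\ARE(\alpha_j)$ is within $\epsilon$ of $\frac12$ and each $\ARE(\beta_j)$ is within $\epsilon$ of $\frac12+\frac1{4m-2}$.
\end{enumerate}
Hence the constants $4$ and $1$ in Corollary~\ref{cor}, and the order $1/m$ in Theorem~\ref{thm:bv}, are best possible.
\end{theorem}

\begin{proof}
We write $\mathbf e_i$ for the standard basis vectors.

(1) Suppose first that $L_1>L_2<L_3>L_4$, and define $a,c,h$ as before. Take the path with edges $a\mathbf e_1$, $R\mathbf e_2$, $h\mathbf e_3$, and let $v$ be proportional to $(a+c)\mathbf e_1+R\mathbf e_2+h\mathbf e_3$. Modulo $\R v$, this is the path in the $(\mathbf e_1,\mathbf e_3)$-plane with vertices
\[
(0,0),\qquad(a,0),\qquad(-c,-h),\qquad(-c,0).
\]
As $R\to\infty$ we have $v\to\mathbf e_2$, so distances to $\R v$ tend to norms in this plane. The last three vertices have squared norms $L_1,L_3,L_4$. On the middle edge, the least squared norm is $a^2h^2/\{(a+c)^2+h^2\}$, which is at most $L_2$ by \eqref{eq:main}. The value $L_2$ is therefore taken on that edge, and Lemma~\ref{lem:poly} applies.

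In every other case, the sequence $0,L_1,\dots,L_4$ is first nondecreasing, then nonincreasing, then nondecreasing. Use the same construction without the third edge, with $h=0$ and $a=c>\max_j\sqrt{L_j}$. The limiting squared distance goes from $0$ to $a^2$, back to $0$, and again to $a^2$. It therefore takes the required values in order.

(2) In $\R^{N+1}$, let $u$ have coordinates $\{\binom Ni2^{-N}\}^{1/2}$ and let $w_i=e^i$, for $0\le i\le N$. With $\psi_\alpha$ as in the proof of Lemma~\ref{lem:poly},
\[
\ip{\psi_\alpha}{\psi_\beta}=k(\alpha,\beta)^N,\qquad k(\alpha,\beta)=\frac{2(1+e^{\alpha+\beta})}{(1+e^\alpha)(1+e^\beta)} .
\]
Take $v$ proportional to $\psi_\beta-u$, which is orthogonal to $u$. Then \eqref{eq:abstract} equals
\[
k(\alpha,\alpha)^N-\frac{\{k(\alpha,\beta)^N-1\}^2}{k(\beta,\beta)^N-1},
\]
which is $1$ at $\alpha=\beta$. For positive $\alpha\ne\beta$, we have $k(\alpha,\alpha)>1$ and $1<k(\alpha,\beta)^2<k(\alpha,\alpha)k(\beta,\beta)$. So the expression tends to infinity with $N$, uniformly on compact subsets of $(0,1]\setminus\{\beta\}$. Now apply Lemma~\ref{lem:real}.

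(3) Take the edges $R\mathbf e_0,\ 2m^{-1/2}\mathbf e_1,\dots,2m^{-1/2}\mathbf e_m$, and let $v$ be proportional to $R\mathbf e_0+m^{-1/2}(\mathbf e_1+\dots+\mathbf e_m)$. As $R\to\infty$, the squared distance to $\R v$ tends to $1$ at the endpoints of the last $m$ edges, and to $1-1/m$ at their midpoints. Lemma~\ref{lem:poly} gives the claim.

For the final assertion, apply part (1) to $(4,1,4,1)$ and to $(R,0,0,0)$ with $R$ large, and use part (3).
\end{proof}

We now show that no restriction on the shape of the curve remains when there is a nuisance parameter.

\begin{theorem}\label{thm:univ}
Let $F:[0,1]\to[0,1]$ be continuous with $F(0)=1$, and let $\epsilon>0$. There is a two-parameter finite model in which the efficiency for $\theta_1$ satisfies
\[
\sup_{0\le\alpha\le1}|\ARE(\alpha)-F(\alpha)|<\epsilon .
\]
The two parameters are orthogonal at the true value. If $\theta_2$ is known, the efficiency for $\theta_1$ exceeds $1-\epsilon$ for every $\alpha\in[0,1]$.
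\end{theorem}

\begin{proof}
After a small change of $F$, we may assume that it is positive. By the Weierstrass theorem, $(1/F-1)^{1/2}$ is a uniform limit of functions
\[
P(\alpha)=\sum_{j=1}^da_je^{j\alpha}\qquad\text{with } P(0)=0 .
\]
It suffices to approximate the variance $1+P^2$ for one such $P$. For small $\delta>0$ and $W\ge1$, take in $\R^{d+3}$
\begin{align*}
T&=\operatorname{diag}(1,\ e,\dots,e^d,\ W,\ 1), &
u_1&=\bigl((1-\delta^2\textstyle\sum_j a_j^2)^{1/2},\ \delta a_1,\dots,\delta a_d,\ 0,\ 0\bigr)^T,\\
v&=(0,\dots,0,1)^T, &
u_2&=c\,(0,\ 1,\dots,1,\ \delta,\ 0)^T,
\end{align*}
where $c=(d+\delta^2)^{-1/2}$. These vectors are orthonormal because $P(0)=0$. Below, all error terms are uniform in $\alpha$ and $W$. With $H(\alpha)=\sum_{j=1}^de^{j\alpha}$, the entries of $J=U^TT^\alpha U$ are
\[
J_{11}=1+O(\delta^2),\qquad J_{12}=c\delta P(\alpha),\qquad J_{22}=c^2\{H(\alpha)+\delta^2W^\alpha\}.
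\]
Since $U^TT^\alpha v=0$, the $(1,1)$ entry of \eqref{eq:abstract} is
\[
\frac{\|T^\alpha(u_1-\rho u_2)\|^2}{(J_{11}-\rho J_{12})^2},\qquad \rho=\frac{J_{12}}{J_{22}}=O(\delta).
\]
The denominator is $1+O(\delta^2)$. The vector in the numerator has first coordinate $1+O(\delta^2)$, and its next $d$ coordinates are $O(\delta)$. Its coordinate of weight $W$ equals $-P(\alpha)\eta(\alpha)$, where
\[
\eta(\alpha)=\frac{\delta^2W^\alpha}{H(\alpha)+\delta^2W^\alpha}\in[0,1].
\]
The variance is thus $1+P^2\eta^2+O(\delta^2)$.

Fix a small $\delta$ and let $W\to\infty$. Then $\eta\to1$ uniformly away from $\alpha=0$. Since $P(0)=0$, it follows that $P^2\eta^2\to P^2$ uniformly on $[0,1]$. When $\theta_2$ is known, the variance is $\|T^\alpha u_1\|^2/J_{11}^2=1+O(\delta^2)$. Lemma~\ref{lem:real} now gives all the assertions.
\end{proof}

\section{Examples}\label{sec:examples}

The models of the last section are built for the purpose. We now show that a recovery also occurs in both models studied by Ghosh (2015).

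Let $f(x)\propto a_xq^x$ on $\{0,1,\dots\}$, with $a_0=a_1=1$ and $0<a_x\le1$. Fix $\alpha\in(0,1]$ and let $q\to0$, so that the mean satisfies $\mu\sim q$. The efficiency is the squared correlation of $X$ with
\[
\phi(X)=\frac{a_X^\alpha q^{\alpha X}(X-\mu)+\mu}{q^\alpha(1-\mu)+\mu},
\]
which is an affine function of $f^\alpha u$. We have $\phi(0)=0$, $\phi(1)=1$, and $0\le\phi(x)\le2x$ for small $q$. Moreover $\phi(2)\to c_\alpha$, where $c_\alpha=0$ for $\alpha<1$ and $c_1=1/2$. For $\Delta=X-\phi(X)$, it follows that $\Var\Delta\sim a_2(2-c_\alpha)^2q^2$ and $\Cov(X,\Delta)=O(q^2)$, while $\Var X\sim\Var\phi(X)\sim q$. Therefore
\begin{equation}\label{eq:small}
1-\ARE(\alpha)=\frac{\Var\Delta-\Cov(X,\Delta)^2/\Var X}{\Var\phi(X)}\sim a_2(2-c_\alpha)^2q .
\end{equation}

\medskip\noindent\textbf{Example 1: Poisson Model.}
Here $q$ is the mean $\theta$ and $a_2=1/2$. As $\theta\to0$, the loss of efficiency is asymptotic to $2\theta$ for each fixed $\alpha\in(0,1)$, but only to $9\theta/8$ for $\alpha=1$. So, for all sufficiently small means, the minimum $L_2$ distance estimator is more efficient than the MSDE with any given $\alpha\in(0,1)$.

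\medskip\noindent\textbf{Example 2: Geometric Model.}
With success probability $\theta$ and the support shifted by one, we have $q=1-\theta$ and $a_2=1$. The two losses in \eqref{eq:small} are $4(1-\theta)$ and $9(1-\theta)/4$. The reversal in the table of Ghosh (2015) thus persists as $\theta\to1$, and the ratio of the losses tends to $9/16$.

\section{Consequences for the Choice of the Tuning Parameter}\label{sec:tuning}

\begin{enumerate}
\item A small positive $\alpha$ does not by itself guarantee a smaller loss than a large one. By Theorem~\ref{thm:sharp}(2), there is a model satisfying (SA1)--(SA7) in which $\alpha=1$ is more than $99\%$ efficient and every $\alpha\in[0.01,0.99]$ is less than $1\%$ efficient. This interval contains the range $[0.1,0.25]$ suggested in Ghosh (2015). No choice of $\lambda$ changes these figures.
\item In one-parameter models, a few values of the curve constrain the rest. Suppose that the efficiency is at least $80\%$ at two points $0<\beta<\beta'$. By Corollary~\ref{cor}(1), it is then at least $50\%$ throughout $[0,\beta]$ or throughout $[\beta,\beta']$. By Theorem~\ref{thm:sharp}(1), the figure $50\%$ cannot be raised in general.
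\item With a nuisance parameter, no such inference is valid for all models, and orthogonality gives no protection. The curve has to be computed for the model in hand.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

The efficiency of the minimum $S$-divergence estimator need not decrease with $\alpha$, even in the Poisson and geometric models. For one-parameter models, monotonicity is replaced by the sharp four-point inequality \eqref{eq:main} and a universal bound on the total variation. With two parameters, every continuous efficiency curve can be approximated. We have not determined the best constant in Theorem~\ref{thm:bv}, and the one given by the proof is large. In particular, we do not know whether the bound of $100$ percentage points in Corollary~\ref{cor}(2) extends to three or more recoveries.

\end{document}
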